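# Adversarial Training of Deep Linear Networks with Constant Step Sizes: Collapse from Small Initialization and a Sharp Width Threshold at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

On robustly separable data, adversarial logistic regression finds the robust max-margin direction for every constant step size. We show that this guarantee does not extend to deep linear networks. Take any $N$ points in the unit ball of $\mathbb R^d$, exact $\ell_\infty$ attacks of radius $c$, depth at least three, and a first layer of width at most $d-Cc^{-2}\log(dN)$. Use a Gaussian initialization that is small in terms of the step size, with the later layers sufficiently smaller than the first. Then, with high probability, no training point is ever robustly classified and the predictor tends to zero. For narrower networks, all layers may share one variance. At depth three, on a one-point dataset with fixed $c\in(0,1)$, the critical width under this two-scale initialization is
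$$d-(2+o(1))\Big(\frac{1-c}{c}\Big)^2\ln d .$$
At depth two and width one, on the same dataset, gradient descent with a small constant step size converges to a saddle point with probability tending to one as $d\to\infty$.

## 1. Introduction

For linear classifiers, adversarial training (AT) is insensitive to the step size. Li et al. [3] proved convergence to the robust max-margin direction for very small steps. Building on Wu et al. [4], the paper [1] proved it for the logistic loss and every constant step size, under non-degeneracy conditions. Feng and Paudice [2] need only robust separability and obtain the tight rate.

Deep linear networks are named in [1] as another setting where the theory requires small steps [5]. They express the same functions as a linear model, so even width one can represent the optimal robust classifier. This leads to our first question:

*Does the guarantee for arbitrary step sizes survive when the classifier is a product of layers?*

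The second half of [1] gives a reason for hope. Under AT, constant steps produce lasting oscillations along which the sharpness declines. Oscillations of this kind can carry the iterates away from bad nonsmooth local minima [11]. Hence our second question:

*Do the oscillations caused by a constant step size save AT from collapsing to the zero predictor?*

### 1.1. Contributions

In general, both answers are negative. All results concern the logistic loss and exact $\ell_\infty$ attacks.

**Collapse at Every Step Size.** Let the depth be at least three and the data lie in the unit ball. Let the first width be at most $d-Cc^{-2}\log(dN)$. For every step size, AT collapses with high probability from a sufficiently small Gaussian initialization whose later layers are sufficiently smaller than the first (Corollary 3.3). Equal variances suffice for narrower networks. The result also covers smooth homogeneous networks when the labels are balanced.

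**A Sharp Width Threshold.** For depth three, one sample and the same two-scale initialization, we identify the quantity that decides whether AT collapses or reaches a robust classifier (Theorem 3.4). For the sample $e_1$, this locates the critical width to within $o(\log d)$ neurons (Corollary 3.5). Standard training classifies this sample correctly at some step for every width.

**Convergence to a Saddle at Depth Two.** At depth two the oscillations do destabilize the bad minima, but this need not help. We multiply the linear model of [1] by one trainable scalar. On the sample $e_1$, for small constant steps and an open cone of initializations, AT then converges to a saddle point (Theorem 4.2). The Gaussian measure of the cone tends to one as $d\to\infty$.

## 2. Preliminaries

### 2.1. Adversarial Training of Networks

The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[N]$, with $\|x_i\|_2\le1$. The radius satisfies $0<c\le1$ unless stated otherwise. Every perturbed input has Euclidean norm at most $X:=1+c\sqrt d$. Unmarked norms are Euclidean or Frobenius.

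For a model $f(x;\Theta)$, the adversary picks
$$\tilde x_{i,t}\in\operatorname*{argmin}_{\|x-x_i\|_\infty\le c}y_if(x;\Theta_t),\qquad q_{i,t}:=-y_if(\tilde x_{i,t};\Theta_t).$$
Sample $i$ is robustly classified when $q_{i,t}<0$. The loss is $\mathcal L_{\rm Adv}(\Theta_t)=\sum_i\ln(1+e^{q_{i,t}})$, and the learner updates
$$\Theta_{t+1}=\Theta_t+\eta\sum_{i=1}^N\lambda_{i,t}\,y_i\nabla_\Theta f(\tilde x_{i,t};\Theta_t),\qquad \lambda_{i,t}:=\frac1{1+e^{-q_{i,t}}}.\tag{GD}$$
Note that $\lambda_{i,t}\in[\frac12,1]$ whenever $q_{i,t}\ge0$.

**Definition 2.1.** A trajectory *collapses* if $q_{i,t}\ge0$ for all $i$ and $t$, and $f(x;\Theta_t)\to0$ for every $x$.

We write a network as $f(x;\Theta)=F(Wx;\theta)$. Here $W\in\mathbb R^{m\times d}$ is the first layer, and we call $\theta$ the *head*. The *two-scale initialization* is
$$W_0=\sigma\bar W,\qquad\theta_0=\sigma\tau\bar\theta,\qquad\sigma>0,\quad0<\tau\le1.\tag{Init}$$
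It is *Gaussian* if the entries of $\bar W$ and $\bar\theta$ are independent standard normals.

### 2.2. The Erasure Radius

**Definition 2.2.** For a first layer $W$, let
$$E(W):=\max_i\operatorname{dist}_{\ell_\infty}(x_i,\ker W),\qquad R(W):=c\min_{\|\beta\|=1}\|W^\top\beta\|_1 .$$

The *erasure radius* $E(W)$ is the budget the adversary needs to make every input invisible to $W$. The number $R(W)$ is the inradius of $W[-c,c]^d$, and it is positive exactly when $W$ has full row rank. By $\ell_1$–$\ell_\infty$ duality,
$$\operatorname{dist}_{\ell_\infty}(x,\ker W)=\max\{\langle W^\top\beta,x\rangle:\|W^\top\beta\|_1\le1\}.\tag{1}$$

## 3. Collapse at Depth Three and Beyond

### 3.1. Arbitrary Data and Depth

**Assumption 3.1.**

1. $F$ is differentiable with locally Lipschitz gradient, and is positively homogeneous of degree $p\ge1$ in its first argument.
2. $F$ is positively homogeneous of degree $k\ge2$ in $\theta$. It is also positively homogeneous of degree at least $2$ in a designated block $\theta^S$, which may be all of $\theta$.
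3. Either $F$ is odd in its first argument, or the two labels occur equally often.

Linear networks of depth at least three satisfy this on every dataset, with $p=1$ and $\theta^S$ the last two layers. Bias-free networks of depth at least three with activation $\max(\cdot,0)^2$ satisfy it on balanced data.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $R:=R(W_0)>0$. Suppose that $\nabla_\theta F(z;\cdot)$ is $(\Lambda/N)$-Lipschitz on $\{\|\theta\|\le2\|\theta_0\|\}$ for every $z\in W_0[-2c,2c]^d$. If*
$$\text{(i) }E(W_0)\le\frac c{40p},\qquad\text{(ii) }\|\theta_0^S\|\le\frac R{12pX},\qquad\text{(iii) }\eta\Lambda\le\frac15,$$
*then (GD) collapses. Moreover, $W_t$ converges and $\eta\sum_{t,i}\lambda_{i,t}q_{i,t}\le3\|\theta_0^S\|^2$.*

Only (iii) involves the step size, and shrinking the initialization enforces it.

**Corollary 3.3.** *Let Assumption 3.1 hold and let (Init) be Gaussian. In each case below, the following holds with probability $1-\mathcal O(1/d)$: for every $\eta>0$ there is $\sigma_0>0$ such that (GD) collapses for all $\sigma\le\sigma_0$.*

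1. *The width satisfies $m\le d-6400p^2c^{-2}\ln(3d^2N)$, and $\tau\le\tau_0$ for some $\tau_0>0$ independent of $\eta$.*
2. *We have $\tau=1$, and each of $m$, $\ln(dN)$ and $\dim\theta^S$ is at most $(240p)^{-2}\min\{d,c^2d^2\}$.*

The thresholds $\sigma_0,\tau_0$ may depend on the draw. They can be made deterministic at an arbitrarily small cost in probability. The corollary does not restrict separability, so it applies to data on which the linear model succeeds for every $\eta$.

The idea of the proof is as follows. By (i), all robust margins are non-positive, so the head shrinks to first order in $\eta$. Because the loss has a kink at the zero predictor, the second-order term can be just as large, however small $\eta$ is. However, a large gradient forces the step to overshoot, and the overshoot shows up in the next loss value. For a head of degree at least two, the first-order decrease pays for this with a surplus. The surplus bounds the total motion of $W$, so the first layer never leaves the bad region. The proofs are in Appendix B.

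### 3.2. The Exact Threshold at Depth Three

Let $f=b^\top UWx$ with $U\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$, and take one sample $(x,+1)$. Adding the sample $(-x,-1)$ would only double the loss.

**Theorem 3.4.** *Fix $\bar W$ and $\bar\theta=(\bar U,\bar b)$. There is $\varepsilon_0>0$ such that the following hold whenever $\eta\sigma\le\varepsilon_0$ and $\tau\le\varepsilon_0$.*

1. *If $E(\bar W)<c$ and $\bar W$ has full row rank, then (GD) collapses.*
2. *If $E(\bar W)>c\ge0$ and $\bar U\bar U^\top-\bar b\bar b^\top$ is nonsingular, then some iterate robustly classifies the sample.*

Taking $c=0$ in part 2 shows that standard training from a small Gaussian (Init) almost surely classifies any nonzero sample at some step, for every width. AT needs almost full width.

**Corollary 3.5.** *Let $x=e_1$ and let (Init) be Gaussian. Fix $c,\varepsilon\in(0,1)$ and put $n^*=2\big(\frac{1-c}c\big)^2\ln d$. With probability tending to one as $d\to\infty$, the following hold for all sufficiently small $\eta\sigma$ and $\tau$.*

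- *If $m\le d-(1+\varepsilon)n^*$, then (GD) collapses.*
- *If $m\ge d-(1-\varepsilon)n^*$, then some iterate robustly classifies the sample.*

In particular, the logarithmic gap in Corollary 3.3(1) cannot be removed. The proofs are in Appendix C.

## 4. Oscillation at Depth Two

### 4.1. The Bad Minima Are Unstable

The degree condition in Assumption 3.1 is needed, because a head of degree one keeps oscillating and wears down the first layer. The next statement adapts an argument of Josz and Lai [11].

**Proposition 4.1.** *Let $f=a^\top Wx$, with one sample $(x,+1)$. Suppose $W^*$ has full row rank and $E(W^*)<c$. Then $(W^*,0)$ is a local minimum of $\mathcal L_{\rm Adv}$. It has a neighborhood, independent of $\eta$, which every trajectory with $a_t\ne0$ for all $t$ leaves within $1+\mathcal O(\eta^{-2})$ steps.*

### 4.2. A Minimalist Example

To see where such a trajectory can end, we join the two models of [1]: adversarial logistic regression, and the product of two factors taken from Ahn et al. [12]. Let
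$$f(x;a,v)=a\langle v,x\rangle,\qquad a\in\mathbb R,\quad v\in\mathbb R^d,\quad d\ge2,$$
with the sample $(e_1,+1)$ and $c\in(0,1)$. The attack is $\tilde x=e_1-c\operatorname{Sign}(a)\operatorname{Sign}(v)$, where $\operatorname{Sign}(0)$ may be either of $\pm1$.

**Theorem 4.2.** *Let $g_0:=\max_{j\ge2}|v_{0,j}|>0$, and suppose $|a_0|,|v_{0,1}|\le c^2g_0/40$. There is $\eta_0=\eta_0(c,d,g_0)>0$ such that, for every constant $\eta\in(0,\eta_0]$, (GD) collapses and $(a_t,v_t)\to0$ geometrically.*

For independent $\mathcal N(0,\sigma^2)$ weights, $g_0/\sigma\to\infty$ in probability as $d\to\infty$. The hypothesis therefore holds with probability tending to one, for every $\sigma$.

The limit is not a local minimum, since
$$\mathcal L_{\rm Adv}(s,se_1)=\ln2-\tfrac12(1-c)s^2+\mathcal O(s^4).$$
For smooth losses, small-step gradient descent avoids such saddles from almost every initialization [13]. Here the oscillation of $a_t$ shrinks the useful coordinate of $v_t$ along with the useless ones, and the useful one never takes the lead. The proofs are in Appendix D.

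## 5. Conclusion

The guarantee of [1, 2] for arbitrary step sizes depends on training a single layer. From small two-scale initialization, deeper linear networks can need width $d-\mathcal O(\log d)$ before AT robustly classifies even one point. We do not treat ReLU heads or fan-in initialization. We also leave open the limit at depth two with width above one, and the limiting direction after the escape in Theorem 3.4(2).

## References

[1] Anonymous. Adversarial training with large step sizes: Implicit bias and evolution of sharpness. Under review, NExT-Game, 2026.

[2] Y. Feng and A. Paudice. Adversarial training with large step sizes: Implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.

[3] Y. Li, E. X. Fang, H. Xu, and T. Zhao. Implicit bias of gradient descent based adversarial training on separable data. *ICLR*, 2020.

[4] J. Wu, V. Braverman, and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

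[5] B. Lv and Z. Zhu. Implicit bias of adversarial training for deep neural networks. *ICLR*, 2022.

[6] Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.

[7] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[8] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[9] C. Liu, M. Salzmann, T. Lin, R. Tomioka, and S. Süsstrunk. On the loss landscape of adversarial training: Identifying challenges and how to overcome them. *NeurIPS*, 2020.

[10] S. Kumano, H. Kera, and T. Yamasaki. Adversarial training from mean field perspective. *NeurIPS*, 2023.

[11] C. Josz and L. Lai. Sufficient conditions for instability of the subgradient method with constant step size. arXiv:2211.14852.

[12] K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, and Y. Zhang. Learning threshold neurons via edge of stability. *NeurIPS*, 2023.

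[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[14] A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. *NeurIPS*, 2020.

[15] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[16] A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 277, 1984.

[17] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sbornik*, 64, 1989.

[18] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

## Appendix A. Related Works

**Implicit Bias of Deep Models.** Margin-maximization theorems for deep networks usually assume that the loss has already reached, or fallen well below, that of the zero predictor [6, 7]. An adversarial counterpart of this theory is developed in [5]. Our results concern whether AT ever gets below that level.

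**Collapse of Adversarial Training.** Madry et al. [8] observed that small adversarially trained networks can end up predicting one class. Liu et al. [9] prove collapse for linear models with a large attack radius and study networks experimentally. In our examples the linear model succeeds. The closest theoretical work we know is by Kumano et al. [10], who show that deep narrow networks lose trainability. They analyze an early phase of gradient flow on a surrogate loss, assuming that the weights remain independent Gaussians. We follow the actual constant-step iterates for all time.

**Tools.** Josz and Lai [11] give conditions under which constant steps destabilize nonsmooth spurious minima. Theorem 3.2 gives a class of minima that trap the iterates instead. The near-conservation of layer imbalance is standard [6, 15]. Surjectivity of dimension-reducing random layers was used to construct attacks in [14]. Our Gaussian estimates are elementary versions of classical facts on widths [16] and Gaussian polytopes [17].

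## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

Put $\vartheta=1/(40p)$ and $Z=W_0[-c,c]^d$. Call $W$ *close* if $\|W-W_0\|\le\vartheta R/X$. With $z_{i,t}=W_t\tilde x_{i,t}$, define
$$Q_t=\sum_i\lambda_{i,t}q_{i,t},\qquad H_t(\theta)=\sum_i\lambda_{i,t}y_iF(z_{i,t};\theta),\qquad A(\theta)=\max_ZF(\cdot;\theta)-\min_ZF(\cdot;\theta).$$
Then $\theta_{t+1}=\theta_t+\eta\nabla H_t(\theta_t)$ and $H_t(\theta_t)=-Q_t$. Since $Z=-Z$, Assumption 3.1(3) gives
$$\sum_i\max_Zy_iF(\cdot;\theta)=\sum_i\max_Z\big(-y_iF(\cdot;\theta)\big)=\tfrac N2A(\theta).\tag{2}$$
Each maximum is non-negative because $F(0;\theta)=0$.

### B.1. Auxiliary Lemmas

**Lemma B.1.** *If $W_t$ is close, then $q_{i,t}\ge0$ and $z_{i,t}\in(1+2\vartheta)Z$ for all $i$, and*
$$Q_t\ge\tfrac N4(1-2\vartheta)^pA(\theta_t),\qquad\|W_{t+1}-W_t\|\le\frac{20pX}{19R}\,\eta Q_t .$$

**Proof.** Let $Z_i=W_t(x_i+[-c,c]^d)$. The support function of $Z$ is $h_Z(\beta)=c\|W_0^\top\beta\|_1\ge R\|\beta\|$. By (1) and (i), the support function of $Z_i$ differs from it by at most
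$$|\langle\beta,W_0x_i\rangle|+X\|W_t-W_0\|\,\|\beta\|\le2\vartheta h_Z(\beta).$$
Hence $(1-2\vartheta)Z\subseteq Z_i\subseteq(1+2\vartheta)Z$. It follows that
$$q_{i,t}\ge(1-2\vartheta)^p\max_Z\big(-y_iF(\cdot;\theta_t)\big)\ge0.$$
So $\lambda_{i,t}\ge\frac12$, and (2) gives the bound on $Q_t$.

The point $z_{i,t}$ minimizes $y_iF(\cdot;\theta_t)$ on the convex set $Z_i$. Thus $\langle y_i\nabla_zF,z-z_{i,t}\rangle\ge0$ for all $z\in Z_i$, with the gradient taken at $z_{i,t}$. The set $Z_i$ contains the centered ball of radius $\frac{19}{20}R$. Minimizing over this ball and using Euler's identity,
$$\tfrac{19}{20}R\|\nabla_zF\|\le-y_i\langle\nabla_zF,z_{i,t}\rangle=p\,q_{i,t}.$$
The last claim follows from $\nabla_Wf=(\nabla_zF)\tilde x_{i,t}^\top$. ∎

**Lemma B.2 (Overshoot).** *If $W_t$ and $W_{t+1}$ are close and $\|\theta_t\|,\|\theta_{t+1}\|\le2\|\theta_0\|$, then*
$$\eta\|\nabla H_t(\theta_t)\|^2\le\tfrac{10}9Q_t+\tfrac52Q_{t+1}.$$

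**Proof.** The gradient of $H_t$ is $\Lambda$-Lipschitz on the ball of radius $2\|\theta_0\|$. By (iii),
$$H_t(\theta_{t+1})\ge-Q_t+\tfrac9{10}\eta\|\nabla H_t(\theta_t)\|^2.$$
On the other hand, $\lambda_{i,t}\le1$, (2) and Lemma B.1 give
$$H_t(\theta_{t+1})\le\tfrac N2(1+2\vartheta)^pA(\theta_{t+1})\le2\Big(\frac{1+2\vartheta}{1-2\vartheta}\Big)^pQ_{t+1}\le\tfrac94Q_{t+1}.$$
For the last step, the $p$-th power equals $\exp\big(2p\operatorname{artanh}\frac1{20p}\big)\le\frac{21}{19}$. Comparing the two displays proves the lemma. ∎

### B.2. Proof of Theorem 3.2

Let $B$ denote either the block $S$ or the whole head, and set
$$V_t^B=\|\theta_t^B\|^2-\tfrac52\eta Q_t .$$
We show by induction on $T$ that $W_0,\dots,W_T$ are close, that $\|\theta_T\|\le2\|\theta_0\|$, and that for both choices of $B$,
$$V_T^B+\tfrac13\sum_{t<T}\eta Q_t\le\|\theta_0^B\|^2.\tag{3}$$
The case $T=0$ holds because $Q_0\ge0$. Assume the claim for $T$.

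*The head stays small.* By homogeneity, $H_T$ and $\nabla_{\theta^B}H_T$ vanish where $\theta^B=0$. Hence
$$\eta Q_T\le\tfrac12\eta\Lambda\|\theta_T^B\|^2\le\tfrac1{10}\|\theta_T^B\|^2,$$
and so $V_T^B\ge\frac34\|\theta_T^B\|^2\ge\frac13\eta Q_T$. Now (3) gives
$$\|\theta_T\|^2\le\tfrac43\|\theta_0\|^2,\qquad\sum_{t\le T}\eta Q_t\le3\|\theta_0^S\|^2.\tag{4}$$
In particular, $\|\theta_{T+1}\|\le(1+\eta\Lambda)\|\theta_T\|\le2\|\theta_0\|$.

*The first layer stays close.* By Lemma B.1, (4) and (ii),
$$\sum_{t\le T}\|W_{t+1}-W_t\|\le\frac{60pX}{19R}\cdot\frac{R^2}{144p^2X^2}\le\frac R{40pX}=\frac{\vartheta R}X.\tag{5}$$

*The potential decreases.* Euler's identity, with degree at least two, and Lemma B.2 give
$$\|\theta_{T+1}^B\|^2\le\|\theta_T^B\|^2-4\eta Q_T+\tfrac{10}9\eta Q_T+\tfrac52\eta Q_{T+1}.$$
Since $4-\frac{10}9-\frac52=\frac7{18}>\frac13$, we obtain $V_{T+1}^B\le V_T^B-\frac13\eta Q_T$. This closes the induction.

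Thus all $q_{i,t}$ are non-negative, (4) is the stated sum bound, and $W_t$ converges by (5). Since $Q_t\to0$, Lemma B.1 gives $A(\theta_t)\to0$, so $F(\cdot;\theta_t)\to0$ uniformly on $Z$. As $Z$ contains a ball around zero, homogeneity extends this to every bounded set. Hence $f(x;\Theta_t)\to0$. ∎

### B.3. Proof of Corollary 3.3

Conditions (i) and (ii) do not depend on $\sigma$. By homogeneity we may take $\Lambda=\sigma^{p+k-2}\bar\Lambda$, with $\bar\Lambda$ independent of $\sigma$ and $\tau$. So (iii) holds for small $\sigma$, and it remains to check (i) and (ii).

**Case 1.** Let $n=d-m$. The kernel of $\bar W$ is distributed as the range of $\Gamma^\top$, where $\Gamma$ is an $n\times d$ standard Gaussian matrix. For a unit vector $x$, this range contains
$$\hat x=\Gamma^\top\Gamma x/\|\Gamma x\|^2.$$
Given $\Gamma x$, the vector $\hat x-x$ is centered Gaussian with covariance $(I-xx^\top)/\|\Gamma x\|^2$. Also $\Pr(\|\Gamma x\|^2\le n/2)\le e^{-n/16}$. Rescaling and a union bound over samples and coordinates give
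$$\Pr\Big(E(\bar W)>\frac c{40p}\Big)\le3dN\exp\Big(-\frac{c^2n}{6400p^2}\Big)\le\frac1d.$$
Almost surely $R(\bar W)>0$, so (ii) holds for small $\tau$.

**Case 2.** Put $d_c=\min\{d,c^2d^2\}$ and $M=\min_{\|\beta\|=1}\|\bar W^\top\beta\|_1$. Gordon's inequality [18], applied to the $\ell_1$ norm, states that
$$\mathbb EM\ge d\sqrt{2/\pi}-\sqrt{md}.$$
The function $M$ is $\sqrt d$-Lipschitz in $\bar W$, and $m\le d/25$. By Gaussian concentration, $M\ge d/2$ with probability at least $1-e^{-d/250}$.

Likewise, with probability at least $1-2/d$,
$$\max_i\|\bar Wx_i\|\le\sqrt m+\sqrt{2\ln(dN)}\le\frac{\sqrt{d_c}}{80p},\qquad\|\bar\theta^S\|\le\sqrt{\dim\theta^S}+\sqrt{2\ln d}\le\frac{\sqrt{d_c}}{80p}.$$
By (1), $E(\bar W)\le\max_i\|\bar Wx_i\|/M\le c/(40p)$, which is (i). Condition (ii) follows from
$$\frac{R(\bar W)}{12pX}\ge\frac{cd}{24p(1+c\sqrt d)}\ge\frac{\sqrt{d_c}}{48p}.\qquad∎$$

## Appendix C. Proofs of Theorem 3.4 and Corollary 3.5

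Divide $W$ by $\sigma$ and $\theta=(U,b)$ by $\sigma\tau$, keeping the same letters. The trajectory now starts at $(\bar W,\bar U,\bar b)$. Put
$$\alpha_t=W_t\tilde x_t,\qquad\beta_t=U_t^\top b_t,\qquad h_t=\sigma\eta\lambda_t,$$
where $\lambda_t$ is the original logistic weight. Then (GD) becomes
$$U_{t+1}=U_t+h_tb_t\alpha_t^\top,\qquad b_{t+1}=b_t+h_tU_t\alpha_t,\qquad W_{t+1}=W_t+\tau^2h_t\beta_t\tilde x_t^\top.\tag{6}$$
We rescale $q_t$ in the same way, which preserves its sign:
$$q_t=-\langle\alpha_t,\beta_t\rangle=c\|W_t^\top\beta_t\|_1-\langle W_t^\top\beta_t,x\rangle.$$
When $q_t\ge0$, we have $h_t\in[\sigma\eta/2,\sigma\eta]$. The imbalance $D_t=U_tU_t^\top-b_tb_t^\top$ satisfies
$$D_{t+1}=D_t+h_t^2\big(\|\alpha_t\|^2b_tb_t^\top-U_t\alpha_t\alpha_t^\top U_t^\top\big)\succeq(1-h_t^2\|\alpha_t\|^2)D_t.\tag{7}$$

### C.1. Proof of Theorem 3.4(1)

By (1), full row rank and continuity, there are $r,\varrho,G>0$ such that
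$$\|W_t-\bar W\|\le\varrho\quad\Longrightarrow\quad q_t\ge r\|\beta_t\|\ \text{ and }\ \|\alpha_t\|\le G.\tag{8}$$
Take $\sigma\eta\le\min\{1/G,r/G^2\}$, and consider a step at which the premise of (8) holds.

Let $\delta_t=\max\{0,-\lambda_{\min}(D_t)\}$. By (7), $\delta_{t+1}\le(1-h_t^2\|\alpha_t\|^2)\delta_t$. Moreover,
$$\|\beta_t\|^2-\|b_t\|^4=b_t^\top D_tb_t\ge-\delta_t\|b_t\|^2,$$
which implies $\|b_t\|^2\le\delta_t+\|\beta_t\|$. Therefore $V_t=\|U_t\|^2+\delta_t$ obeys
$$V_{t+1}-V_t\le-2h_tq_t+h_t^2\|\alpha_t\|^2(\|b_t\|^2-\delta_t)\le-rh_t\|\beta_t\|.$$
Summing and using (6), the path length of $W$ is at most $\tau^2XV_0/r$. This is at most $\varrho$ for small $\tau$, so by induction (8) applies at every step. Hence $q_t\ge0$ for all $t$. Also $\sum_t\|\beta_t\|<\infty$ and $W_t$ is bounded, so the predictor tends to zero. ∎

### C.2. Proof of Theorem 3.4(2)

By (1), there are a unit vector $\beta^*$ and constants $r,\varrho,G>0$ such that
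$$\|W_t-\bar W\|\le\varrho\quad\Longrightarrow\quad\langle\alpha_t,\beta^*\rangle\ge r\ \text{ and }\ \|\alpha_t\|\le G.$$
Suppose that $q_t\ge0$ for all $t$. Measure time by $\sum_th_t$, which diverges, and work up to a time $K$ fixed below. Here $o(1)$ refers to $\sigma\eta,\tau\to0$ with $K$ fixed, and constants in $\mathcal O(\cdot)$ do not depend on $K$.

*A priori bounds.* While $\|W_t-\bar W\|\le\varrho$, (6) gives $\|\theta_{t+1}\|^2\le(1+h_t^2G^2)\|\theta_t\|^2$. By induction with (6) and (7), up to time $K$ we have
$$\|\theta_t\|\le2\|\theta_0\|,\qquad W_t=\bar W+o(1),\qquad D_t=D_0+o(1).$$
Let $J_t$ be the Jacobian of $\beta(\theta)=U^\top b$ at $\theta_t$, so that $\theta_{t+1}=\theta_t+h_tJ_t^\top\alpha_t$. Put $\mu=|\lambda_{\min}(D_0)|/2>0$. If $D_0\succ0$, then $U_tU_t^\top\succeq\mu I$. Otherwise $\|b_t\|^2\ge\mu$. Since $U_t$ is square, in both cases
$$J_tJ_t^\top=\|b_t\|^2I+U_t^\top U_t\succeq\mu I.$$

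*Progress in one window.* Fix a small $s>0$ and a step $t_0$. Take a window of steps starting at $t_0$ with total time in $[s,2s]$. Choose $\zeta$ with $J_{t_0}\zeta=\beta^*$ and $\|\zeta\|^2\le1/\mu$, and set $\theta^\circ=\theta_{t_0}+\mu rs\zeta$.

In the window, $\|\theta^\circ-\theta_t\|=\mathcal O(s)$. Optimality of the attack at $t_0$ gives $\langle\alpha_t,\beta_{t_0}\rangle\ge-q_{t_0}-o(1)$. Since $\beta$ is quadratic,
$$\langle J_t^\top\alpha_t,\theta^\circ-\theta_t\rangle=\langle\alpha_t,\beta(\theta^\circ)-\beta_t\rangle+\mathcal O(s^2)\ge q_t-q_{t_0}+\mu r^2s-\mathcal O(s^2)-o(1).$$
Telescoping $\|\theta_t-\theta^\circ\|^2$ over the window gives
$$2\sum_th_t\langle J_t^\top\alpha_t,\theta^\circ-\theta_t\rangle\le\|\theta_{t_0}-\theta^\circ\|^2+o(1)\le\mu r^2s^2+o(1).$$
Hence some step $t$ in the window satisfies
$$q_t\le q_{t_0}-\tfrac12\mu r^2s+\mathcal O(s^2)+o(1).$$

Fix $s$ so that the $\mathcal O(s^2)$ term is at most $\mu r^2s/8$. Put $j=\lfloor4q_0/(\mu r^2s)\rfloor+1$ and $K=2sj$. For small $\sigma\eta$ and $\tau$, each window contains a step at which $q$ has fallen by at least $\mu r^2s/4$. Start the next window at that step. After $j$ windows $q$ is negative, a contradiction. ∎

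### C.3. Proof of Corollary 3.5

The rank conditions in Theorem 3.4 hold almost surely. Deleting rows of $\bar W$ cannot increase $E(\bar W)$, so it suffices to treat $n=d-m=(1\pm\varepsilon)n^*+\mathcal O(1)$.

Represent the kernel by $\Gamma$ as in B.3, with columns $\Gamma_j\in\mathbb R^n$, and let
$$\nu=\min\Big\{\max_{j\ge2}|\langle\Gamma_j,z\rangle|:\langle\Gamma_1,z\rangle=1\Big\}.$$
Then
$$E(\bar W)=\min_s\max\{|1-s|,|s|\nu\}=\frac\nu{1+\nu}.$$
We claim that $\nu=(1+o(1))\sqrt{2\ln d/n}$ in probability. Note that $\|\Gamma_1\|=(1+o(1))\sqrt n$. The choice $z=\Gamma_1/\|\Gamma_1\|^2$ gives the upper bound.

For the lower bound, fix $\varepsilon'\in(0,1)$ and put $t=(1-\varepsilon')\sqrt{2\ln d}$. For a fixed unit $z$ and large $d$, we have $\Pr(|\langle\Gamma_j,z\rangle|>t)\ge d^{-1+\varepsilon'}$. Hence
$$\Pr\Big(\max_{j\ge2}|\langle\Gamma_j,z\rangle|\le t\Big)\le\exp(-d^{\varepsilon'}/2).$$
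The unit sphere has a $(1/d)$-net with at most $(3d)^n=e^{\mathcal O(\ln^2d)}$ points, and $\max_j\|\Gamma_j\|=\mathcal O(\sqrt{\ln d})$ with probability tending to one. By a union bound, with probability tending to one the maximum is at least $t-o(1)$ for every unit $z$. Every feasible $z$ has norm at least $1/\|\Gamma_1\|$, which proves the claim.

Thus $\nu\to\frac c{1-c}(1\pm\varepsilon)^{-1/2}$. With probability tending to one, $E(\bar W)<c$ for the plus sign and $E(\bar W)>c$ for the minus sign. Theorem 3.4 now applies. ∎

## Appendix D. Proofs for Section 4

Throughout, $h_t=\eta\lambda_t$, which lies in $[\eta/2,\eta]$ when $q_t\ge0$.

### D.1. Proof of Proposition 4.1

As in (8), $q\ge r\|a\|$ whenever $\|W-W^*\|\le\varrho$. So $(W^*,0)$ is a local minimum. Since $q=-\langle a,W\tilde x\rangle$, we also have $\|W\tilde x\|\ge r$ when $a\ne0$.

On the set $\{\|W-W^*\|\le\varrho,\ \|a\|\le r/(2X)\}$, one step changes $\|W\|^2-\|a\|^2$ by
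$$h_t^2\big(\|a_t\|^2\|\tilde x_t\|^2-\|W_t\tilde x_t\|^2\big)\le-\tfrac3{16}\eta^2r^2.$$
The quantity $\|W\|^2-\|a\|^2$ is bounded on this set, so the trajectory leaves within $1+\mathcal O(\eta^{-2})$ steps. ∎

### D.2. Proof of Theorem 4.2

Put $\varepsilon=c^2/20$, assume $\eta\le1$, and write
$$u_t=v_{t,1},\qquad g_t=\max_{j\ge2}|v_{t,j}|,\qquad\ell_t=c\|v_t\|_1,\qquad\xi_t=\operatorname{Sign}(a_t).$$
Then $q_t=|a_t|(\ell_t-\xi_tu_t)$, and (GD) reads
$$a_{t+1}=a_t+h_t(u_t-\xi_t\ell_t),\qquad u_{t+1}=u_t+h_t\big(a_t-c|a_t|\operatorname{Sign}(u_t)\big),\tag{9}$$
with $|v_{t+1,j}|=\big||v_{t,j}|-ch_t|a_t|\big|$ for $j\ge2$. In particular,
$$g_{t+1}=g_t-ch_t|a_t|\qquad\text{whenever }2ch_t|a_t|\le g_t.\tag{10}$$

**Overview.** Call a state *trapped* if $0<g\le g_0$, $|u|\le\varepsilon g$ and $|a|\le2\eta dg$. We show that a trapped state is reached, and that a fixed number of further steps leads to another trapped state with smaller $g$. The key estimate is that the time average of $a_t$ is small compared with that of $|a_t|$.

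**Step 1: Entering the trap.** Suppose that $|u_t|\le\varepsilon g_t$, $g_t\ge\frac34g_0$ and $|a_t|>2\eta dg_t$. Then $\ell_t-\xi_tu_t\in[cg_t/2,\,2dg_t]$. So $q_t\ge0$, and $|a_t|$ decreases by at least $\frac38ch_tg_0$. Over an initial run of such steps,
$$\sum_th_t|a_t|\le\frac{8a_0^2}{3cg_0}\le\frac{\varepsilon g_0}{30}.$$
By (9) and (10), $u$ moves by at most $\varepsilon g_0/15$ and $g$ falls by at most $\varepsilon g_0/30$. Since $|u_0|\le\varepsilon g_0/2$, the first two conditions persist. The third must therefore fail after finitely many steps, and the state is then trapped.

**Step 2: The dynamics in a window.** Start from a trapped state with values $u,g,\ell$, and run an even number $T$ of steps. Constants in $\mathcal O(\cdot)$ depend only on $c$ and $d$. The notation $o(1)$ refers to $\eta\to0$ with $c,d,T,g_0$ fixed, uniformly over trapped states. We choose $T$ large first and $\eta$ small afterwards.

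Each step changes $a$ by at most $2\eta\|v_t\|_1$, and each coordinate of $v$ by at most $2\eta|a_t|$. So in the window $|a_t|\le C\eta g$ and $v$ moves by at most $C\eta^2g$, where $C=C(c,d,T)$. Consequently (10) applies, $0\le q_t=o(1)$, and $h_t=(1+o(1))\eta/2$.

Put $z_t=2a_t/(\eta\ell)$ and $\omega=u/\ell$. Then
$$z_{t+1}=z_t+\omega-\xi_t+o(1),\qquad|\omega|\le\varepsilon/c=c/20.\tag{11}$$
Initially $|z|\le4d/c$. By (11), $z_t=\mathcal O(1)$ throughout, and after $\mathcal O(1)$ steps
$$\omega-1-o(1)\le z_t\le\omega+1+o(1).\tag{12}$$
For large $T$, this restores the condition $|a|\le2\eta dg$ at the end of the window.

By (11), $|z_t|+|z_{t+1}|\ge0.9$, so $\sum_t|z_t|\ge0.45T$. Therefore
$$S:=\sum_th_t|a_t|\ge(0.45-o(1))\,T\eta^2\ell/4,\qquad g_{\rm end}=g-cS\le\big(1-c^2\eta^2T/10\big)g.\tag{13}$$
Also $g_{\rm end}=(1-o(1))g>0$.

**Step 3: The useful coordinate stays behind.** If $|u|\le\varepsilon g/2$, then $|u_{\rm end}|\le\varepsilon g_{\rm end}$ because $v$ moves by $o(g)$. Otherwise, by the symmetry $(a,v)\mapsto(-a,-v)$, we may assume $u>\varepsilon g/2$. Then $u_t>0$ in the window, and $\omega\ge\varepsilon/(2cd)$.

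Summing (11) gives $\sum_t\xi_t=\omega T+\mathcal O(1)$. Squaring (11) and summing gives
$$2\omega\sum_tz_t=\sum_t\big(|z_t|+|z_{t+1}|-1+2\omega\xi_t-\omega^2\big)+\mathcal O(1).\tag{14}$$
Once (12) holds, $\xi_t=-1$ implies $z_{t+1}\ge2\omega-o(1)>0$. So only two cases occur.

- If $\xi_{t+1}=-\xi_t$, then $|z_t|+|z_{t+1}|=|z_{t+1}-z_t|=1-\omega\xi_t+o(1)$.
- If $\xi_t=\xi_{t+1}=1$, there is an extra term $2z_{t+1}$, which is at most $4\omega+o(1)$ by (11) and (12).

In both cases,
$$|z_t|+|z_{t+1}|\le1-\omega\xi_t+2\omega(\xi_t+\xi_{t+1})+o(1).$$
The right side of (14) is therefore at most $4\omega^2T+\mathcal O(1)$. Hence, for large $T$,
$$\sum_tz_t\le2\omega T+\mathcal O(1)\le cT/5.$$
Comparing with (13) gives $\sum_th_ta_t\le cS/2$. By (9),
$$0<u_{\rm end}=u+\sum_th_ta_t-cS\le\varepsilon g-cS/2\le\varepsilon(g-cS)=\varepsilon g_{\rm end}.$$

So the window ends in a trapped state, and the argument repeats. We have $q_t\ge0$ at every step, and (13) shows that $g_t\to0$ geometrically. The same then holds for $(a_t,v_t)$. ∎
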